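# What Partially Observed Aggregate Counts Reveal about a Markov Population; An Application to Hidden Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epidemic is usually recorded through daily totals for a few of its compartments. We determine which differences between two models can be detected from such a record, for $N$ interacting individuals followed over $T$ dates, where $T$ may be as large as any power of $N$. For stable models, the Hellinger distance between the two laws of the record is, at small distances, equivalent to the Euclidean distance between finitely many of their cumulant tensors. The local likelihood ratio is an explicit polynomial of the counts. Consequently, two endemic models that can be separated in polynomially many dates have an integer order $j$, and are separated exactly when $T/N^j\to\infty$. Every positive order occurs. In a contagion model with imperfect reporting, the hidden prevalence cannot be recovered by any method if $T=o(N)$, and its minimax rate is $\sqrt{N/T}$ if $T/N\to\infty$.

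**Keywords:** Markov Process, Aggregate Data, Partial Observability, Identification, Cumulants, Local Asymptotic Normality, Undetected Infections.

## 1 Introduction

This paper asks how much of an epidemic can be reconstructed from the totals that are published. Gourieroux and Jasiak (2020), hereafter GJ, propose to recover the undetected infections from a Markov model and a few observed counts. Their identification analysis uses the deterministic recursion for the state probabilities. A parameter that this recursion does not identify may still affect the autocovariances of the counts, their third cumulants, and so on. It is then identified in principle. The question is whether a record of a given length contains enough information to find it.

Two asymptotic approaches have been used. The first fixes the population size $N$ and lets the number of dates $T$ grow [see van der Plas (1983) for exact counts, and Bernstein, Sheldon (2016) for noisy counts of all states]. The second fixes the horizon and lets $N$ grow. It leads to Gaussian or Poisson approximate likelihoods [see Guy et al. (2015), Narci et al. (2020), Whitehouse et al. (2023)]. The two limits do not commute. Aggregation removes the non-Gaussian features of the individual histories, while repeated observation accumulates what is left of them.

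We treat both limits together and allow the transitions to depend on the realized frequencies, so that contagion is random. The main result, Proposition 3, bounds the Hellinger distance between two models from above and below by a distance between cumulants. It applies to all statistical procedures, and requires neither stationarity nor a parametrization. Proposition 4 gives the likelihood ratio. At an endemic equilibrium these results yield the following classification (Proposition 5).

| Order $j$ | First feature in which two models differ | Condition for separating them |
|---|---|---|
| $-1$ | observed deterministic equilibrium | none |
| $0$ | limiting autocovariances | $T\to\infty$ |
| $1$ | third cumulants, or the $1/N$ term of the mean frequencies | $T/N\to\infty$ |
| $j\ge2$ | a term of size $N^{-j/2}$ in a normalized cumulant | $T/N^j\to\infty$ |

The closest result in spirit is the comparison of the Kullback–Leibler divergence with moment tensors in Bandeira, Rigollet, Weed (2017) [see also Balanov, Bendory, Edidin (2026)]. It concerns independent observations of fixed dimension. Here there is one dependent, integer-valued observation, whose dimension can be far larger than $N$, so that a Gaussian approximation of its law need not hold. The idea that fluctuations identify more than means is well known [see e.g. Munsky et al. (2009)], and so is the formal expansion in powers of $N^{-1/2}$ [van Kampen (1981)]. We control this expansion by integration by parts, a device from constructive field theory [see e.g. Bovier, Felder (1984)]. To our knowledge, the two-sided comparison for aggregate counts, the likelihood ratio beyond $T=o(N)$ and the thresholds $N^j$ are new.

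Section 2 presents the model. Section 3 shows that its log-likelihood is nearly a polynomial. Section 4 derives the identification results, and Section 5 applies them to the hidden prevalence. Section 6 discusses their scope. Two technical proofs are in the Appendices.

## 2 Latent Model and Observations

### 2.1 Latent Model

There are $N$ individuals, $J$ states, and dates $t=-T_0,\dots,T$. Let $n(t)$ be the vector of counts and $f(t)=n(t)/N$. The size $N$ is known.

**Assumption A1:** The states at date $-T_0$ are independent, with distribution $p(-T_0)$. Given the past, the individuals move independently from $t-1$ to $t$, with transition matrix $P_t[f(t-1)]$.

The associated deterministic path is
$$p(t)=P_t[p(t-1)]'\,p(t-1).\tag{2.1}$$

**Assumption A2:** There are a constant $c_0>0$ and a set $E$ of permitted transitions such that:

i) $p_j(t)\ge c_0$ for all $j$ and $t$.

ii) Within distance $c_0$ of $p(t-1)$, the entries of $P_t[\cdot]$ vanish outside $E$ and are at least $c_0$ on $E$. Their derivatives of each order are bounded uniformly in $t$.

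iii) The bipartite graph that joins origin $i$ to destination $j$ for $(i,j)\in E$ is connected.

Condition iii) holds, for instance, if the flow diagram is connected and individuals can stay in every compartment.

**Assumption A3:** Consider the Jacobians of the maps (2.1) along the path, acting on vectors whose entries sum to zero. Any product of $h$ consecutive Jacobians has norm at most $C_0e^{-c_0h}$.

### 2.2 Observations

**Assumption A4:** We observe $X_t=An(t)$ for $t=1,\dots,T$. The rows of $A$ are the indicators of $K$ disjoint nonempty sets of states, which leave out at least one state.

If the sets cover all states, one of them is redundant and can be dropped. Random reporting is included by making the report part of the state.

**Example 1:** In GJ the transition matrix is evaluated at $p(t-1)$, and the individuals are independent. This is the case where $P_t[f]$ does not depend on $f$. Assumption A3 is then uniform ergodicity of the individual chain.

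**Example 2:** The five-state model of GJ, with observed detections and deaths, satisfies A2 iii). It still does if the deceased are replaced by new susceptibles, which allows an endemic regime.

Throughout, $\varepsilon=N^{-1/2}$, a number $B\ge1$ is fixed, $T_0,T\le N^B$, and $N$ is large enough. The constants $c,C$, and the meaning of "large enough", depend only on $B$, $J$, the constants in A2–A3 and the fixed orders that appear in a statement. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-b})$ for every $b$.

## 3 The Likelihood

### 3.1 Expansions

Let $\mathbb P$ be the law of $X=(X_1,\dots,X_T)$, and let $\kappa_k$ be the $k$-th cumulant tensor of $\varepsilon X$. Put $y_t=\varepsilon(X_t-NAp(t))$. Each coordinate $u$ has a date $t(u)$.

For a tensor $a$ of order $k$, let $\|a\|$ be the Euclidean norm of its entries, and let
$$[a]=\sum_{h_2,\dots,h_k}\ \sup\{|a(u_1,\dots,u_k)|:\ t(u_i)-t(u_1)=h_i,\ i=2,\dots,k\}.$$
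Then $\|a\|\le C\sqrt T\,[a]$. A *flattening* of $a$ is a matrix obtained by splitting its indices into two nonempty groups. By Schur's test, its operator norm is at most $C[a]$.

**Proposition 1:** Under A1–A4:

i) For all $k$ and $q$,
$$\Big[\kappa_k-\sum_{j=k-2}^{q-1}\varepsilon^j\kappa_{k,j}\Big]\le C\varepsilon^q .\tag{3.1}$$
For given $T_0,T$, the tensors $\kappa_{k,j}$ do not depend on $N$. They vanish unless $j-k$ is even. Their entries are at most $Ce^{-cd}$, where $d$ is the diameter of the set of dates involved. We have $\kappa_{1,-1}=(Ap(t))_t$, and $\Gamma=\kappa_{2,0}$ has its spectrum in $[c,C]$.

ii) $\mathbb P(|y|_\infty>\tfrac12\log N)=O(N^{-\infty})$.

iii) There is a law $\bar{\mathbb P}$ on $\mathbb Z^{KT}$ within $O(N^{-\infty})$ of $\mathbb P$, both in total variation and in each moment of $y$ of fixed degree, with the following property. For every $b$ there is a polynomial $W$, of degree bounded in terms of $b$ and $B$, such that
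$$\log\bar{\mathbb P}(y)=\text{const}-\tfrac12y'\Gamma^{-1}y-W(y)+O(N^{-b})\quad\text{for }|y|_\infty\le2\log N,\tag{3.2}$$
and $[\nabla^kW(0)]\le C\varepsilon$ for all $k\ge1$.

The proof is in Appendix 1. The matrix $\Gamma$ is the covariance of the *linear noise approximation*, that is, of the Gaussian model on which the Kalman filter is based. For independent individuals, $\kappa_k$ is exactly $\varepsilon^{k-2}$ times the cumulant of one individual. Contagion adds the later terms in (3.1).

### 3.2 Polynomial Statistics

Define the Wick polynomials $H_k(y)$ of $\mathbb P$ by the formal identity
$$\sum_{k\ge0}\frac{\langle\xi^{\otimes k},H_k(y)\rangle}{k!}=\frac{e^{\langle\xi,y\rangle}}{E_{\mathbb P}\,e^{\langle\xi,y\rangle}}.$$
For lists $a=(a_1,\dots,a_q)$ and $b=(b_1,\dots,b_q)$ of symmetric tensors, put
$$U_a=\sum_{k=1}^q\frac{\langle a_k,H_k(y)\rangle}{k!},\qquad (a,b)=\sum_{k=1}^q\frac{\langle a_k,\kappa_2^{\otimes k}b_k\rangle}{k!},\qquad\|a\|^2=\sum_{k=1}^q\|a_k\|^2 .$$
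Every polynomial $L$ of degree at most $q$ equals $E_{\mathbb P}L+U_a$, with $a_k=E_{\mathbb P}\nabla^kL$. Call a sequence of lists *diffuse* if $\|a\|$ is bounded and all flattenings of $a_2,\dots,a_q$ tend to zero in operator norm as $N\to\infty$.

Consider a second model with the same $N,T,K$. It may have other latent states. Denote its law by $\mathbb Q$ and its other characteristics by a tilde. Put $\Delta_k=\tilde\kappa_k-\kappa_k$, and define $D_0=1,D_1,D_2,\dots$ by
$$\sum_{k\ge0}\frac{\langle D_k,\xi^{\otimes k}\rangle}{k!}=\exp\sum_{k\ge1}\frac{\langle\Delta_k,\xi^{\otimes k}\rangle}{k!}.$$
Thus $D_k-\Delta_k$ is a combination of symmetrized tensor products of two or more $\Delta$'s of lower order. It is also such a combination of $D$'s.

**Proposition 2:** Fix $q$.

i) Under $\mathbb P$, we have $EU_a=0$, $\ \mathrm{Cov}(U_a,U_b)=(a,b)+O(\varepsilon\|a\|\|b\|)$ and $EU_a^4\le C\|a\|^4$.

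ii) If $a,b$ are diffuse and $(a,a),(a,b),(b,b)$ converge, then under $\mathbb P$ the pair $(U_a,U_b)$ is asymptotically centered normal with these covariances.

iii) If a dot denotes contraction over $l$ indices,
$$U_a=\sum_{k=1}^q\frac{\langle a_k,D_k\rangle}{k!}+\tilde U_{a^*},\qquad a^*_k=\sum_{l=0}^{q-k}\frac{a_{k+l}\cdot D_l}{l!}.$$
The first sum is $E_{\mathbb Q}U_a$, and $\mathrm{Var}_{\mathbb Q}U_a\le C\|a^*\|^2$.

The proof is in Appendix 2.

## 4 Identification Condition

### 4.1 The General Condition

Let $\mathrm{TV}$ be the total variation distance between $\mathbb P$ and $\mathbb Q$. The smallest sum of the two error probabilities of a test is $1-\mathrm{TV}$. Let $\mathcal H=\|\sqrt{\mathbb P}-\sqrt{\mathbb Q}\|_2$, so that $\mathcal H^2/2\le\mathrm{TV}\le\mathcal H$. Put
$$\delta_r^2=\sum_{k=1}^r\|\Delta_k\|^2 .$$

**Proposition 3:** For any two models satisfying A1–A4 and any fixed $r\ge2$,
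$$c\min(\delta_r,1)\ \le\ \mathcal H\ \le\ C\big(\delta_r+\sqrt T\,N^{(1-r)/2}\big),\tag{4.1}$$
$$1-\mathrm{TV}\le C\,\delta_r^{-2/r^2}.\tag{4.2}$$
In particular, let $r\ge B+2$ and $N\to\infty$. Then $\mathrm{TV}\to0$ if and only if $\delta_r\to0$, and $\mathrm{TV}\to1$ if $\delta_r\to\infty$.

**Proof:** *i) Lower bounds.* Let $D=(D_1,\dots,D_r)$, so that $\delta_r\le C(\|D\|+\|D\|^r)$. If $D\neq0$, take $a_k=k!\,D_k/\|D\|$. By Proposition 2,
$$E_{\mathbb P}U_a=0,\quad E_{\mathbb Q}U_a=\|D\|,\quad E_{\mathbb P}U_a^2+E_{\mathbb Q}U_a^2\le C(1+\|D\|)^2.$$
The Cauchy–Schwarz inequality gives $\|D\|\le C\mathcal H(1+\|D\|)$. This proves the left side of (4.1).

Next put $M_k=\max_{0\le l\le k}\|D_l\|$. If $M_r=1$, then $\delta_r\le C$ and (4.2) is trivial. Otherwise, since $M_0=1$, some $k\le r$ satisfies $\|D_k\|=M_k\ge M_r^{1/r}M_{k-1}$. Consider the statistic $\langle D_k,H_k(y)\rangle/\|D_k\|$. Its means under the two models are $0$ and $M_k$, and both variances are at most $CM_{k-1}^2$. By Chebyshev's inequality, the test with threshold $M_k/2$ has errors at most $CM_r^{-2/r}$. Since $\delta_r\le CM_r^r$, this proves (4.2).

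*ii) Reduction to an exponential family.* Put $\eta=N^{-r}$. Apply (3.2) to both models with $b=r$, and let $q\ge r$ bound the degrees. By (3.1), $\|\Delta_k\|\le C\sqrt T\varepsilon^{k-2}$, so
$$\delta_q\le\delta_r+C\sqrt T\,\varepsilon^{r-1}.\tag{4.3}$$
In this step we assume only that $\delta_q$ is bounded.

The centered variables of the two models satisfy $\tilde y=y-y_0$, with $|y_0|_\infty\le\|\Delta_1\|+C\varepsilon\le C$. Hence both expansions hold on the box $\mathcal B=\{|y|_\infty\le\log N\}$, and both models give its complement probability $O(N^{-\infty})$. On this box, $\log(\bar{\mathbb Q}/\bar{\mathbb P})=\text{const}+L+O(\eta)$, where
$$L=\tfrac12y'\Gamma^{-1}y-\tfrac12\tilde y'\tilde\Gamma^{-1}\tilde y+W(y)-\tilde W(\tilde y)=E_{\mathbb P}L+U_a .\tag{4.4}$$
Define
$$\mathbb P^\circ=\bar{\mathbb P}(\cdot\mid\mathcal B),\qquad \mathbb Q^\circ\propto e^{U_a}\,\mathbb P^\circ.$$
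The density of $\mathbb Q^\circ$ with respect to $\bar{\mathbb Q}(\cdot\mid\mathcal B)$ is $1+O(\eta)$. Therefore $\mathbb P^\circ$ and $\mathbb Q^\circ$ are within $C\eta$ of $\mathbb P$ and $\mathbb Q$ in Hellinger distance.

By Cauchy–Schwarz, conditioning on $\mathcal B$ changes each moment of fixed degree by $O(N^{-\infty})$. The absolute values of the coefficients of $U_a^m$ sum to at most $N^C\|a\|^m$. So Proposition 2 i) also holds under $\mathbb P^\circ$, up to negligible errors. With $\sigma^2=\mathrm{Var}_{\mathbb P^\circ}U_a$ and $U^\circ=U_a-E_{\mathbb P^\circ}U_a$, we obtain
$$c\|a\|\le\sigma\le C\|a\|,\qquad E_{\mathbb P^\circ}(U^\circ)^4\le C\sigma^4 .$$
By Proposition 2 iii), $E_{\mathbb Q}U_a^2\le C\|a\|^2$. The density bound therefore gives $E_{\mathbb Q^\circ}U_a=E_{\mathbb Q}U_a+O(\eta\|a\|)$.

Let $\psi(x)=\log E_{\mathbb P^\circ}e^{xU^\circ}$. We have shown that
$$\psi'(1)=E_{\mathbb Q^\circ}U_a-E_{\mathbb P^\circ}U_a\le C(\delta_q+\eta)\,\sigma .\tag{4.5}$$
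By convexity,
$$\psi(x)/x\le\psi'(1)\qquad(0<x\le1).\tag{4.6}$$

*iii) Upper bound.* We may suppose that $\delta_r+\sqrt T\varepsilon^{r-1}$ is below a small constant, since otherwise the bound is trivial. Take $x=\min(1,c_1/\sigma)$ with $c_1$ small. The inequality $e^z\ge1+z+z^2/2+z^3/6$ and the fourth moment bound give $\psi(x)\ge x^2\sigma^2/8$. By (4.5) and (4.6),
$$\min(\sigma^2,c_1\sigma)\le C(\delta_q+\eta)\sigma .$$
As $\delta_q+\eta$ is small, this forces $\sigma\le C(\delta_q+\eta)$. The Kullback–Leibler divergence of $\mathbb P^\circ$ from $\mathbb Q^\circ$ is $\psi(1)\le\psi'(1)\le C(\delta_q+\eta)^2$, and it dominates the squared Hellinger distance. Now use (4.3). **Q.E.D.**

**Remark 1:** Taking $r=2$ gives
$$\mathcal H\le C\Big(\sqrt N\,\|\tilde\kappa_{1,-1}-\kappa_{1,-1}\|+\|\tilde\Gamma-\Gamma\|+\sqrt{T/N}\Big).$$
If $T=o(N)$, no procedure can distinguish two models with the same linear noise approximation. Section 5 shows that this range of $T$ is exact.

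### 4.2 The Likelihood Ratio

The next result gives the optimal test and its exact power.

**Proposition 4:** Consider a sequence of pairs of models satisfying A1–A4 with common constants. Let $N\to\infty$ and fix $r\ge B+2$. Suppose that $\delta_r$ is bounded and that $\Delta_2\to0$ in operator norm. Put
$$b_k=(\kappa_2^{-1})^{\otimes k}\Delta_k,\qquad\Lambda=\sum_{k=1}^r\frac{\langle b_k,H_k(y)\rangle}{k!},\qquad d^2=\sum_{k=1}^r\frac{\langle b_k,\Delta_k\rangle}{k!}.$$
Then, under $\mathbb P$,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\Lambda-\frac{d^2}2+o_P(1),$$
and $\Lambda$ is asymptotically $\mathcal N(0,d^2)$. Hence $\mathrm{TV}=2\Phi(d/2)-1+o(1)$, where $\Phi$ is the standard normal distribution function.

**Proof:** We use step ii) of the previous proof, and pass to subsequences when needed. Set $b_k=0$ for $r<k\le q$, so that $\Lambda=U_b$ and $d^2=(b,b)$. For these $k$ we have $\|\Delta_k\|\to0$. The list $b$ is diffuse, by the hypothesis on $\Delta_2$ and because $[\Delta_k]\le C\varepsilon$ for $k\ge3$.

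The flattenings of the list $a$ in (4.4) also tend to zero. Indeed, $a_k=E_{\mathbb P}\nabla^kL$. The terms in $W$ and $\tilde W$ contribute contractions of their derivative tensors with moments of $y$ or $\tilde y$. These moments have bounded entries, so the contributions are $O(\varepsilon)$ in the norm $[\cdot]$. For $k\ge2$ the only other contribution is $\Gamma^{-1}-\tilde\Gamma^{-1}$, which tends to zero in operator norm.

We claim that $\sigma$ is bounded. If $\sigma\to\infty$, then $a/\sigma$ is diffuse, so $U^\circ/\sigma$ is asymptotically standard normal under $\mathbb P^\circ$. Fatou's lemma gives $\liminf\psi(x/\sigma)\ge x^2/2$ for every $x>0$. By (4.6), $\psi'(1)/\sigma\to\infty$, which contradicts (4.5).

Thus $a$ is diffuse, and $0\le\psi(1)\le\psi'(1)$ is bounded. The log-likelihood ratio of $\mathbb Q^\circ$ to $\mathbb P^\circ$ is $U^\circ-\psi(1)$. It is tight under both laws, so they are mutually contiguous. By Proposition 2 ii), $(U_a,U_b)$ is asymptotically normal under $\mathbb P^\circ$.

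We now apply Le Cam's first and third lemmas [van der Vaart (1998), Chapter 6]. The first gives $\psi(1)=(a,a)/2+o(1)$. The third shows that the limit law of $(U_a,U_b)$ under $\mathbb Q$ has means $\lim(a,a)$ and $\lim(a,b)$.

These means can also be computed from Proposition 2 iii). A diffuse tensor paired with a bounded tensor product tends to zero, so $D_k$ may be replaced by $\Delta_k$. This gives
$$E_{\mathbb Q}U_a=(a,b)+o(1),\qquad E_{\mathbb Q}U_b=(b,b)+o(1).$$
The second moments under $\mathbb Q$ are bounded, so the two computations agree in the limit. Hence $(a,a)$, $(a,b)$ and $(b,b)$ have the same limit, and $\mathrm{Var}_{\mathbb P}(U_a-\Lambda)\to0$.

This proves the expansion for $\mathbb P^\circ,\mathbb Q^\circ$. Changing both laws by $o(1)$ in total variation changes their likelihood ratio by $o_P(1)$, so it holds for $\mathbb P,\mathbb Q$. **Q.E.D.**

### 4.3 Order Condition at an Endemic Equilibrium

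Call a model *endemic* if $P_t[\cdot]$ does not depend on $t$, $T_0=N$, and $p(-T_0)$ is a fixed point of (2.1). Assumption A3 then says that this fixed point is linearly stable. In that case (3.1) holds with tensors $\kappa_{k,j}$ that are invariant under time shifts and do not depend on $N$ or $T$ (Appendix 1, step vii).

The *order* of two endemic models is the smallest $j\ge-1$ such that $\Delta_{k,j}=\tilde\kappa_{k,j}-\kappa_{k,j}$ is nonzero for some $k\le j+2$. It is infinite if there is no such $j$.

**Proposition 5:** Fix two endemic models of order $j$, and let $N,T\to\infty$ with $T\le N^B$.

i) If $j=\infty$ or $T/N^j\to0$, then $\mathrm{TV}\to0$.

ii) If $j<\infty$ and $T/N^j\to\infty$, then $\mathrm{TV}\to1$.

iii) If $T/N^j\to\tau\in(0,\infty)$, then $\mathrm{TV}\to2\Phi(\sqrt{\tau\mathcal I}/2)-1$, where
$$\mathcal I=\lim_{T\to\infty}\frac1T\sum_{k\le j+2}\frac{\langle\Delta_{k,j},(\Gamma^{-1})^{\otimes k}\Delta_{k,j}\rangle}{k!}\in(0,\infty).$$

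iv) Every order $j\ge1$ occurs, even for independent individuals and a single observed count.

**Proof:** If $j=\infty$, then (3.1) gives $\delta_r=O(N^{-\infty})$ for every $r$, and Proposition 3 applies.

Otherwise take $r\ge\max(B,j)+2$. By (3.1), $\|\Delta_k-\varepsilon^j\Delta_{k,j}\|\le C\sqrt T\varepsilon^{j+1}$, where $\Delta_{k,j}=0$ for $k>j+2$. Shift invariance and exponential decay show that $\delta_r^2/(TN^{-j})$ has a positive finite limit. Parts i) and ii) follow from Proposition 3.

In case iii) we have $j\ge1$, so $[\Delta_2]\to0$ and Proposition 4 applies. The limit defining $\mathcal I$ exists when $\Gamma^{-1}$ is replaced by a polynomial in $\Gamma$. Such polynomials approximate $\Gamma^{-1}$ in operator norm, uniformly in $T$. Hence $\mathcal I$ exists and $d^2\to\tau\mathcal I$.

For iv), put $k=j+2$. Give each individual a counter $l\in\{1,\dots,k\}$. If $l<k$, it increases by one with probability $1/2$. In all other cases it is reset to $1$. At each date the individual produces a binary record, and we observe the number of ones. The record is a fair coin when $l<k$. When $l=k$, it makes the sum of the last $k$ records even with probability $\theta\in(0,1)$.

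The state consists of the counter, the current record, and the parity of the records since the last reset. Every state leads to each of the two reset states with probability at least $1/4$, so A2–A3 hold on the reachable states. The records at any $k-1$ dates are independent fair coins, so the cumulants of order below $k$ do not depend on $\theta$. The cumulant at $k$ consecutive dates is a nonzero multiple of $2\theta-1$. Two values of $\theta$ therefore give order $k-2$. **Q.E.D.**

**Remark 2:** GJ study a homogeneous chain with three states, of which the third is observed. Its state probabilities satisfy $p_3(t)=a(P)+b(P)p_3(t-1)+c(P)p_3(t-2)$, and in a stationary episode they reveal only one function of $P$. The counts reveal more. For a positive matrix $P$, the indicator of state 3 is a renewal process. Its law is determined by the sequence $(P^h)_{33}$, hence by its mean and autocovariances, so the order is $-1$, $0$ or $\infty$. That sequence obeys the same recursion, starting from $1$ and $p_{33}$. Generically, a long stationary record therefore identifies the four functions $a,b,c,p_{33}$, and nothing else.

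## 5 An Illustration

### 5.1 The model and the observations

Each individual is susceptible or infected, and $I_t$ is the number infected. A susceptible becomes infected with probability $\alpha+\beta I_{t-1}/N$. An infected individual recovers with probability $\gamma$. At each date, independently given the health states, an individual is reported with probability $s$ if infected and $\phi$ otherwise. Only the number $X_t$ of reports is observed.

The parameter $\theta=(\alpha,\beta,\gamma,s,\phi)$ belongs to the set $\Theta$ defined by
$$\alpha,\beta,\gamma>0,\qquad\alpha+\beta+\gamma<1,\qquad0<\phi<s<1.$$
The hidden prevalence $\pi$ is the fixed point in $(0,1)$ of $g(x)=(1-\gamma)x+(1-x)(\alpha+\beta x)$. Put
$$\mu=\phi+(s-\phi)\pi,\quad w=(s-\phi)^2\pi(1-\pi),\quad\lambda=1-\gamma-\alpha-\beta\pi,\quad\rho=g'(\pi)=\lambda+\beta(1-\pi).$$
We have $0<\lambda<\rho<1$, the last inequality because $g$ is concave and $g(0)>0$. The states are the four pairs (health, report), and all transitions are positive. Started at equilibrium at date $-N$, this is an endemic model.

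The quantities $(\mu,w,\lambda,\rho,\pi)$ are smooth coordinates on $\Theta$, since
$$s=\mu+\sqrt{\frac{w(1-\pi)}\pi},\qquad\phi=\mu-\sqrt{\frac{w\pi}{1-\pi}},\tag{5.1}$$
$$\beta=\frac{\rho-\lambda}{1-\pi},\qquad\gamma=(1-\lambda)(1-\pi),\qquad\alpha=(1-\lambda-\beta)\pi .$$

### 5.2 Estimation

We say that $\pi$ has *minimax rate* $R$ on a set $\mathcal U$ if two conditions hold. First, some estimator has error $O_P(R)$, uniformly on $\mathcal U$. Second, for some $c>0$, every estimator satisfies $\sup_{\mathcal U}\mathbb P(|\hat\pi-\pi|\ge cR)\ge1/4$ for large $N,T$.

**Proposition 6:** Let $N,T\to\infty$ with $T\le N^B$. Let $\mathcal U$ be a small enough ball around any point of $\Theta$.

i) Two parameter values with the same $(\mu,w,\lambda,\rho)$ and different $\pi$ have order $1$. If $T=o(N)$, no test separates them, and $\pi$ has no consistent estimator on $\mathcal U$.

ii) If $T/N\to\infty$, the minimax rate for $\pi$ on $\mathcal U$ is $\sqrt{N/T}$.

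iii) If $\phi$ is known, so that $\mathcal U$ is replaced by its section through the center, the minimax rate is $1/\sqrt T$.

**Proof:** *i) Cumulants.* The linearization of $I_t/\sqrt N$ is an autoregression with coefficient $\rho$ and innovation variance $\pi(1-\pi)(1-\lambda^2)$. Reporting adds a white noise of variance $\mu(1-\mu)-w$. Put $v=w(1-\lambda^2)/(1-\rho^2)$. Then $EX_t/N\to\mu$, and the limits $\Gamma_h$ of $\mathrm{Cov}(X_t,X_{t+h})/N$ are
$$\Gamma_0=v+\mu(1-\mu)-w,\qquad\Gamma_h=v\rho^h\quad(h\ge1).$$
These do not involve $\pi$. Conversely, $(\mu,\Gamma_0,\Gamma_1,\Gamma_2)$ determines $(\mu,w,\lambda,\rho)$ smoothly.

At distinct dates, the third cumulants of $X$ are $(s-\phi)^3$ times those of $I$. The conditional mean of $I_4$ given the past is $Ng(I_3/N)$, and $g(x)=\pi+\rho(x-\pi)-\beta(x-\pi)^2$. Hence
$$\mathrm{cum}(I_1,I_2,I_4)-\rho\,\mathrm{cum}(I_1,I_2,I_3)=-\frac\beta N\,\mathrm{cum}\big(I_1,I_2,(I_3-N\pi)^2\big).$$
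By Proposition 1 applied to $I$, the last cumulant is $2\,\mathrm{Cov}(I_1,I_3)\,\mathrm{Cov}(I_2,I_3)+O(N)$. Therefore
$$\frac{\mathrm{cum}(X_1,X_2,X_4)-\rho\,\mathrm{cum}(X_1,X_2,X_3)}N\ \longrightarrow\ -\frac{2\beta\rho^3v^2}{s-\phi}=-\frac{2\rho^3v^2(\rho-\lambda)}{s-\mu}.\tag{5.2}$$
Given $(\mu,w,\lambda,\rho)$, this limit determines $s$, and then $\pi$ by (5.1). So the order is $1$, and part i) follows from Proposition 5.

*ii) Lower bounds.* The tensors $\kappa_{k,j}$ are locally Lipschitz in $\theta$ for the norm $[\cdot]$ (Appendix 1, step vii). Move $\pi$ by $h$, keeping $(\mu,w,\lambda,\rho)$ fixed. Then $\delta_r\le C|h|\sqrt{T/N}+O(N^{-\infty})$. Take $r\ge B+2$ and $h=c\sqrt{N/T}$ with $c$ small. Proposition 3 gives $\mathrm{TV}\le1/2$. So at one of the two points, any estimator errs by at least $h/2$ with probability at least $1/4$.

For part iii), move $\pi$ by $h=c/\sqrt T$, keeping $(\mu,\phi,\lambda,\rho)$ fixed. Then $\delta_r\le C|h|\sqrt T+O(N^{-\infty})$, and the same argument applies.

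*iii) Estimators.* A time average of a monomial of $y$ at fixed lags has variance $O(1/T)$, by the moment–cumulant formula and the bounds on $[\kappa_k]$. Hence a sample cumulant of $X$ of order $k\le3$, divided by $N$, has error $O_P(N^{k/2-1}T^{-1/2})$.

Let $F$ be the vector formed by $\mu,\Gamma_0,\Gamma_1,\Gamma_2$ and the limit (5.2), in which $\rho$ is written as $\Gamma_2/\Gamma_1$. Let $\hat F$ be its sample counterpart. Let $F_N(\theta)$ be the same expression with each cumulant replaced by its expansion (3.1), taken far enough for the remainder to be $o(T^{-1/2})$.

Then $F_N\to F$ in $C^1$, and $F$ has a smooth inverse by step i). So $|F_N(\theta)-F_N(\theta')|\ge c|\theta-\theta'|$ on the closure of a small ball. A minimizer of $|\hat F-F_N(\theta)|$ on this closure has error $O_P(\sqrt{N/T})$.

If $\phi$ is known, the identity $w=(s-\mu)(\mu-\phi)$ determines $s$. The first four components of $F$ then suffice, and the error is $O_P(T^{-1/2})$. **Q.E.D.**

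Table 1 gives an example. Both rows have $(\mu,w,\lambda,\rho)=(0.1,\,0.0081,\,0.8,\,0.85)$.

**Table 1. Two Epidemics of Order One**

| Prevalence $\pi$ | $\alpha$ | $\beta$ | $\gamma$ | $s$ | $\phi$ |
|---|---|---|---|---|---|
| 10% | 13/900 | 1/18 | 0.18 | 0.37 | 0.07 |
| 50% | 0.05 | 0.10 | 0.10 | 0.19 | 0.01 |

The prevalences differ by a factor of five, and the two laws of the counts are different. Yet no test does asymptotically better than chance while the number of dates is negligible compared with the number of inhabitants.

## 6 Concluding Remarks

For stable Markov populations, cumulants account for all the local information in partially observed counts, and each further order costs a factor $N$ in the length of the record. In a national population, a quantity of order one or more is out of reach, even when it is formally identified. Outside information can lower the order. In Section 5, knowing the rate of false reports lowers it from one to zero.

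The results have the following limits. The horizon is polynomial in $N$, and every compartment holds a positive fraction of the population. The first cases of an outbreak are therefore excluded, and models with absorbing states are covered only over bounded horizons. The constants deteriorate near a loss of stability. Random shocks common to the whole population are not included. Finally, the estimators of Section 5 attain the optimal rates, but we do not claim that they attain the optimal constants.

## Appendix 1: Expansion of the Likelihood

This appendix proves Proposition 1.

**i) Coordinates.** Let $n_{ij}(t)$, $(i,j)\in E$, count the transitions from $i$ to $j$. Choose a spanning tree of the graph in A2 iii). Given integer margins $n(t-1),n(t)$ and integer flows outside the tree, the remaining flows are uniquely determined by removing leaves. They are integers, given by linear formulas.

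Let $x_t$ consist of:

- the $K$ observed counts;
- the individual state counts, omitting one state from each observed set and one state that belongs to none;
- the flows outside the tree.

Given $n(t-1)$, the vector $x_t$ is a bijective integer coordinate system for the flows. At date $-T_0$ we keep only the counts. Let $z_t=\varepsilon(x_t-Nx_t^*)$, where $x_t^*$ is the corresponding vector of deterministic frequencies. Then $y$ is a subvector of $z$, and $z$ lies in a shifted lattice of mesh $\varepsilon$.

**ii) The joint probabilities.** For $|z_{t-1}|,|z_t|\le c\sqrt N$, all flows in $E$ are of order $N$, and
$$\Pr(x_t\mid x_{t-1})=\prod_in_i(t-1)!\prod_{(i,j)\in E}\frac{P_{t,ij}[f(t-1)]^{\,n_{ij}(t)}}{n_{ij}(t)!}.$$
Extend the factorials by the Gamma function, and use Stirling's series, which can be differentiated term by term. Up to a constant, minus the logarithm of this probability is
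$$N\ell_t(\varepsilon z)+\ell_{t,0}(\varepsilon z)+N^{-1}\ell_{t,1}(\varepsilon z)+\cdots,$$
with smooth functions whose derivatives are bounded uniformly in $t$. The leading function is
$$\ell_t=\sum_E\nu_{ij}\log\frac{\nu_{ij}}{f_iP_{t,ij}[f]},\qquad\nu_{ij}=n_{ij}(t)/N,\quad f=f(t-1).$$
It is nonnegative and vanishes when $x_t$ equals its conditional mean. By A2, its Hessian in the coordinates of date $t$ is uniformly positive definite at $z=0$. Therefore
$$-\log\Pr(x_t\mid x_{t-1})=\text{const}+\tfrac12(z_t-M_tz_{t-1})'G_t^{-1}(z_t-M_tz_{t-1})+V_t(z_{t-1},z_t).$$
Here $M_t$ is the Jacobian of the conditional mean, $G_t$ has its spectrum in $[c,C]$, and $V_t(0)=0$. The initial multinomial law has the same form, without the lagged term.

Write $|z|_t=1+|z_{t-1}|+|z_t|$. Taylor's formula gives, for every multi-index $\alpha$,
$$|\partial^\alpha V_t|\le C\varepsilon|z|_t^3,\qquad\Big|\partial^\alpha\Big(V_t-\sum_{j=1}^{q-1}\varepsilon^jV_{t,j}\Big)\Big|\le C\varepsilon^q|z|_t^{q+2}.$$
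Each $V_{t,j}$ is a polynomial of degree at most $j+2$, with bounded coefficients that do not depend on $N$. All its monomials have degree of the parity of $j$.

Since $M_t$ acts only on the counts, A3 implies $\|M_t\cdots M_{t-h+1}\|\le Ce^{-ch}$. Hence the sum of the quadratic terms is $\frac12z'\Omega z$, where $\Omega$ is block tridiagonal with spectrum in $[c,C]$. The Neumann series shows that the inverse of any principal submatrix of $\Omega$ has entries at most $Ce^{-c|t(u)-t(v)|}$ [see Demko et al. (1984)]. Let $\Gamma$ be the observed block of $\Omega^{-1}$.

Put $R=\varepsilon^{-1/10}$. Let $\bar V_t=V_t\,\chi(z_{t-1}/R,z_t/R)$, where $\chi$ is smooth, has compact support and equals $1$ on the unit cube. All derivatives of $\bar V_t$ are bounded uniformly in $N$ and $t$. For $|\alpha|\le1$ and all $z$,
$$\Big|\partial^\alpha\Big(\bar V_t-\sum_{j=1}^{q-1}\varepsilon^jV_{t,j}\Big)\Big|\le C\varepsilon^q|z|_t^{C},\tag{A.1}$$
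because $1\le\varepsilon^q|z|_t^{10q}$ outside the cube of radius $R$. Put $\bar V=\sum_t\bar V_t$ and $V^{(j)}=\sum_tV_{t,j}$. Let $\bar{\mathbb P}$ be the lattice law proportional to $\exp(-\frac12z'\Omega z-\bar V)$. We use the same symbol for its observed marginal.

**iii) Integration by parts.** For $0\le\lambda\le1$, let $E_\lambda$ denote expectation under the continuous density proportional to $\exp(-\frac12z'\Omega z-\lambda\bar V)$. We treat together the unconditional case and the case conditional on $y$. In the first case, read $y=0$ in the bounds.

Under $E_0$ the vector $z$ is Gaussian. Its covariance $\Psi$ has exponentially decaying entries. Its mean $m(y)$ is linear in $y$, with exponentially decaying coefficients. For a conditioned coordinate, $m_u=y_u$ and $\Psi_{uv}=0$. For every polynomial $g$,
$$E_\lambda[z_ug]=m_uE_\lambda g+\sum_v\Psi_{uv}\,E_\lambda\big[\partial_vg-\lambda g\,\partial_v\bar V\big].\tag{A.2}$$
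Take $g=(z_u-m_u)^{2p-1}$. As $\partial_v\bar V$ and $\sum_v|\Psi_{uv}|$ are bounded,
$$E_\lambda(z_u-m_u)^{2p}\le CE_\lambda(z_u-m_u)^{2p-2}+CE_\lambda|z_u-m_u|^{2p-1}.$$
All moments of $z_u-m_u$ are therefore bounded. By Hölder's inequality, a monomial $g$ of degree $p$ satisfies $E_\lambda|g|\le C(1+|y|_\infty)^p$.

Let $V=\sum_{j\ge1}\varepsilon^jV^{(j)}$ be the formal series, and write
$$\frac{E_0[g\,e^{-\lambda V}]}{E_0[e^{-\lambda V}]}=\sum_{j\ge0}\varepsilon^j\langle g\rangle_j,\qquad e_q(g)=E_\lambda g-\sum_{j<q}\varepsilon^j\langle g\rangle_j .$$
We claim that, uniformly in $\lambda$ and over monomials $g$ of bounded degree,
$$|e_q(g)|\le C\varepsilon^q(1+|y|_\infty)^C.\tag{A.3}$$
The case $q=0$ has just been proved. The formal series satisfies (A.2) with $V$ in place of $\bar V$, by Gaussian integration by parts in each coefficient. Subtracting, and using (A.1), gives
$$e_q(z_ug)=m_ue_q(g)+\sum_v\Psi_{uv}\Big\{e_q(\partial_vg)-\lambda\sum_{j=1}^{q-1}\varepsilon^je_{q-j}\big(g\,\partial_vV^{(j)}\big)\Big\}+O\big(\varepsilon^q(1+|y|_\infty)^C\big).$$
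The polynomial $\partial_vV^{(j)}$ has boundedly many monomials, and $e_q(1)=0$ for $q\ge1$. Thus (A.3) follows by induction on $q$ and, for fixed $q$, on the degree. The constants do not depend on the number of dates.

**iv) The coefficients.** First take the unconditional case with $\lambda=1$. Cumulants are polynomials in moments. So, by (A.3), every cumulant of $z$ agrees with its formal series up to $O(\varepsilon^q)$, uniformly in its indices.

The coefficient of $\varepsilon^j$ in that series is a fixed linear combination of the Gaussian cumulants
$$\sum_{t_1,\dots,t_n}\mathrm{cum}_0\big(z_{u_1},\dots,z_{u_k},V_{t_1,j_1},\dots,V_{t_n,j_n}\big),\qquad j_1+\dots+j_n=j.\tag{A.4}$$
By Wick's theorem, each cumulant is a sum of products of entries of $\Psi$, over the pairings of the variables that connect all $k+n$ arguments [see Janson (1997)].

A connected pairing has at least $k+n-1$ pairs, and there are at most $k+j+2n$ variables. Hence $j\ge k-2$. The number of variables must be even, so $j-k$ is even. In each pairing, keep the exponential decay along a spanning tree, and sum over $t_1,\dots,t_n$. This bounds (A.4) by $Ce^{-cd}$, where $d$ is the diameter of the dates of $u_1,\dots,u_k$.

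The norm $[\cdot]$ involves at most $(2T)^{k-1}$ lags. Expanding to a higher order therefore turns the entrywise remainder into the remainder in (3.1), for the continuous density. The term $\kappa_{1,-1}$ comes from the centering.

Now condition on $y$. The continuous marginal density of $y$ is proportional to $e^{-y'\Gamma^{-1}y/2}E_0[e^{-\bar V}]$. By (A.1) and (A.3),
$$-\log E_0[e^{-\bar V}]=\int_0^1\sum_tE_\lambda\bar V_t\,d\lambda=\sum_{j=1}^{q-1}\varepsilon^jW_j(y)+O\big(N^B\varepsilon^q(1+|y|_\infty)^C\big).$$
Here $\sum\varepsilon^jW_j$ is the formal series of $-\log E_0[e^{-V}]$. Each $W_j$ is a sum over connected pairings as in (A.4), with $k=0$, in which unpaired variables are replaced by their means $m_u(y)$. It is a polynomial of degree at most $3j$. The coefficients of $m(y)$ decay exponentially, so the same tree bound gives $[\nabla^kW_j(0)]\le C$ for $k\ge1$. Taking $q>2(B+b)+1$ proves (3.2) for the continuous density.

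**v) From integrals to sums.** As a function of one coordinate $x$, the weight $\exp(-\frac12z'\Omega z-\bar V)$ is proportional to $\exp(-a(x-x_0)^2/2-v(x))$. Here $c\le a\le C$, and $v$ has bounded derivatives of each order. Multiply this weight by a positive function $\varphi$ that satisfies $|\varphi^{(i)}|\le C_i\varphi$ for all $i$, and call the product $F$. Then
$$|F^{(l)}(x)|\le C(1+|x-x_0|)^lF(x),\qquad\Big|\log\frac{F(x)}{F(x_0)}+\frac a2(x-x_0)^2\Big|\le C|x-x_0|.$$
It follows that $\int|F^{(l)}|\le C\int F$. By Poisson summation, $\varepsilon$ times the sum of $F$ over any shift of $\varepsilon\mathbb Z$ equals $(1+O(\varepsilon^l))\int F$, for every $l$.

This estimate is uniform in the other coordinates. We can thus replace sums by integrals one coordinate at a time, with total relative error $O(N^B\varepsilon^l)$.

With $\varphi=1$, this transfers (3.2) to $\bar{\mathbb P}$. Each power $x^p$ is the difference of the two admissible functions $2(1+x^2)^p+x^p$ and $2(1+x^2)^p$. So the moments of $z$ under $\bar{\mathbb P}$ equal the continuous ones up to $O(N^{-\infty})$. In particular they are bounded, and $\bar{\mathbb P}(|z|_\infty>R)=O(N^{-\infty})$.

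**vi) Return to the true model.** Let $\xi_t$ be $z_t$ minus its conditional mean. Given the past, it is $\varepsilon$ times a sum of $N$ independent bounded centered vectors. By Hoeffding's inequality, for any fixed $c_1>0$ we have $\max_t|\xi_t|\le c_1\log N$ with probability $1-O(N^{-\infty})$.

As long as $|z_{t-1}|_\infty\le\log N$,
$$z_t=M_tz_{t-1}+\xi_t+O(\varepsilon\log^2N).$$
If $c_1$ is small, the decay of the products of the $M_t$ gives $|z|_\infty\le\frac12\log N$ on that event, by induction on $t$. This proves part ii).

The true law of $z$ and $\bar{\mathbb P}$ are proportional on $\{|z|_\infty\le R\}$, and both give this set probability $1-O(N^{-\infty})$. Their total variation distance is therefore $O(N^{-\infty})$. The same holds for their moments, since $|z|_\infty\le C\sqrt N$ in the true model and the moments of $\bar{\mathbb P}$ are bounded. This completes parts i) and iii). **Q.E.D.**

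**vii) Endemic models.** In this case $M_t,G_t,V_{t,j}$ do not depend on $t$ after the initial date. Continue the process until date $T+N$, which does not change the observations. The unconditional covariance $\Psi$ is that of a stable autoregression. At dates after $-N/2$ it equals its stationary value up to $O(e^{-cN})$. The terms of (A.4) with a date farther than $N/2$ from the observed window also contribute $O(e^{-cN})$.

We may therefore evaluate (A.4) with the stationary covariance, summing over all integer dates. This gives the shift invariant tensors used in Section 4.3.

In Section 5, this covariance and the coefficients of $V_{t,j}$ are smooth functions of $\theta$. The derivatives of the covariance again decay exponentially. Differentiating (A.4) and repeating the tree bound shows that each $\kappa_{k,j}$ is smooth in $\theta$, and locally Lipschitz for the norm $[\cdot]$.

## Appendix 2: Moments of Polynomial Statistics

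This appendix proves Proposition 2.

**i)** The generating function gives $E_{\mathbb P}H_k=0$ for $k\ge1$. It also gives the diagram formula [see Giraitis, Surgailis (1986)]. Consider a product
$$\prod_{i=1}^n\langle a^{(i)},H_{k_i}(y)\rangle.$$
Its expectation is a sum over the partitions of the $k_1+\dots+k_n$ index positions in which no block lies inside a single factor. The term of a partition is the contraction of the $a^{(i)}$ with one cumulant tensor for each block.

Each such term is at most
$$C\prod_i\|a^{(i)}\|\prod_{\text{blocks }\mathfrak b}[\kappa_{|\mathfrak b|}].\tag{A.5}$$
To see this, fix within each block the lags relative to its first position, and the component labels. Bound each cumulant by its supremum for these lags. There remains a sum, over one date per block, of a product of absolute entries of the $a^{(i)}$. Each of these dates occurs in at least two factors. Summing one date at a time with the Cauchy–Schwarz inequality bounds the sum by $\prod_i\|a^{(i)}\|$. Summing over the lags gives (A.5).

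The partitions into pairs give exactly the moment obtained when $y$ is Gaussian with covariance $\kappa_2$. Every other partition has a block of size at least three, for which $[\kappa_{|\mathfrak b|}]\le C\varepsilon$. Hence each mixed moment of the $U$'s equals its Gaussian counterpart, up to $C\varepsilon$ times the product of the norms. The Gaussian covariance is $(a,b)$, and (A.5) bounds the fourth moment. This proves part i).

**ii)** We use the following theorem [Nualart, Peccati (2005), Peccati, Tudor (2005)]. Consider a vector of multiple Gaussian integrals of fixed orders, whose covariance matrix converges. If every partial contraction of each kernel with itself tends to zero in norm, the vector converges to a centered normal law.

The norm of such a contraction is at most $C$ times the operator norm of a flattening, times the Euclidean norm of the kernel. The theorem thus applies to the Gaussian counterparts of the components of diffuse $U_a,U_b$. Their moments of each order are bounded, by (A.5), so they converge to the normal moments. By step i), the moments under $\mathbb P$ have the same limits. The method of moments proves part ii).

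**iii)** The generating function of the $H_k$ equals that of the $\tilde H_k$, multiplied by $\exp\sum_k\langle\Delta_k,\xi^{\otimes k}\rangle/k!$. Comparing coefficients gives the decomposition of $U_a$. Its mean and variance under $\mathbb Q$ follow from part i), applied to the second model. **Q.E.D.**
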